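# Summing and Squaring the Update: A Short Proof of the Optimization Bound for Budgeted Pegasos

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted Pegasos trains a kernel SVM online while storing a bounded number of support vectors. The main theorem of Wang, Crammer and Vucetic (2012) bounds its gap to the optimal SVM by a term of order $(\ln N)/N$ plus a multiple of the average error caused by budget maintenance. Their proof follows the distance from the iterates to the optimum. It relies on a projection lemma, a strong convexity inequality, and a bound on the optimum obtained from SVM duality. We give a short, self-contained proof that uses none of these: we sum the update rule, and then we square it. The resulting bound is smaller in both terms for every value of the regularization parameter. Keeping one estimate more precise gives the best possible coefficient of the logarithmic term.

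**Keywords:** SVM, online learning, Pegasos, budget maintenance, regret bounds, kernel methods

## 1 Introduction

An online kernel classifier that stores every example on which it suffers a loss can grow without limit. Budgeted algorithms prevent this by removing, projecting, or merging Support Vectors (SVs). Each such operation perturbs the model, so one needs to know what the perturbations cost over a long run.

Wang et al. (2012) answered this question for Budgeted Pegasos (BPegasos), the budgeted form of the algorithm of Shalev-Shwartz et al. (2011). They regard each perturbation as an error in the gradient. Their Theorem 1 says that, up to a vanishing term, the average objective value of BPegasos exceeds the optimum by at most a constant times the average error.

Their proof measures progress by the distance to the optimal weight vector $\mathbf w^*$. This choice pairs each error with $\mathbf w^*$ in an inner product, so $\mathbf w^*$ must be bounded by a separate argument. We follow only the norm of the iterate, as in the upper-bound half of the perceptron convergence proof (Novikoff, 1962). The errors are then paired only with averages of vectors that are bounded by hypothesis.

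This paper makes two contributions. First, we prove the theorem of Wang et al. under its original hypotheses, with smaller constants, directly from the update rule. The proof has no auxiliary lemma and uses no property of $\mathbf w^*$. Second, we show that the same calculation gives the optimal coefficient of $(\ln N)/N$, which is at least 16 times smaller than the original one.

Section 2 reviews earlier analyses and Section 3 defines the algorithm. Section 4 states the results, Section 5 carries them to the multi-class setting, and Section 6 concludes. The proofs appear in the appendix.

## 2 Related Work

We group earlier analyses by the quantity that they follow.

### 2.1 Analyses Based on the Distance to the Optimum

**Online gradient descent** has logarithmic regret on strongly convex losses (Hazan et al., 2007). The proof expands the squared distance to a comparator, applies strong convexity, and telescopes. Lacoste-Julien et al. (2012) give a compact account for stochastic SVM training with unbiased subgradients.

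**BPegasos** was analyzed by Wang et al. (2012) by inserting gradient errors into this argument. They prove a lemma for projected updates and then show that the projection is inactive on a ball containing both the iterates and $\mathbf w^*$. For this they quote the bound $\|\mathbf w^*\|\le 1/\sqrt\lambda$, which Shalev-Shwartz et al. (2011) derive from strong duality. One can shorten their proof by dropping the projection and using a cruder, elementary bound on $\mathbf w^*$. Even then, it needs strong convexity, a bound on the subgradient of the regularized objective, and a separate estimate of $\mathbf w^*$.

**Later budgeted methods** retain this analysis. Qaadan and Glasmachers (2018) apply the theorem unchanged to merging several SVs at once. Pham et al. (2017) prove an analogue for a one-class SVM after six lemmas, the last of which bounds the distance to the optimum.

### 2.2 Analyses Based on Accumulated Subgradients

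**Primal-dual and dual averaging analyses** (Kakade and Shalev-Shwartz, 2008; Xiao, 2010) follow a convex conjugate evaluated at the sum of past subgradients. Pegasos without a budget is an instance of Xiao's method, and his bound for exact subgradients already has the leading term $(\ln N)/(2\lambda N)$. The use of a potential that does not involve the comparator comes from this line of work. Our argument can be read as an elementary Euclidean form of it that also accommodates gradient errors. Takimoto and Warmuth (2000) carry out a related analysis of running means under square loss.

**The perceptron view of Pegasos** (Panagiotakopoulos and Tsampouka, 2013) is the closest work in technique. These authors rescale unbudgeted Pegasos into a margin perceptron and square its update to bound the weight norm. They also obtain a lower bound on the SVM objective from weak duality. They do not prove a regret bound. We square the same update, but we keep the cross term and divide by the number of past rounds before summing, which turns the norm estimate into a regret bound.

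Table 1 compares our proof with the original.

| Ingredient | Wang et al. (2012) | This paper |
|---|---|---|
| Telescoped quantity | squared distance to $\mathbf w^*$ | squared norm of the iterate |
| Lemma on projected updates | needed | not needed |
| Bound on $\mathbf w^*$ | quoted, from strong duality | not needed |
| Bound on the regularized subgradient | needed | not needed |
| Inequality for the loss | strong convexity, quoted | definition of the hinge |
| Bound on the iterates | recursive estimate | they are averages |
| Harmonic sum | needed | needed |

Table 1. What each proof uses.

## 3 Budgeted Pegasos (BPegasos) for SVMs

Let $(\mathbf x_t,y_t)$, $t=1,\dots,N$, be any sequence of examples with $y_t\in\{+1,-1\}$. Let $\Phi$ map inputs into a real Hilbert space, whose inner product we write as $\mathbf a^T\mathbf b$. As in Wang et al. (2012), we assume throughout that $\|\Phi(\mathbf x_t)\|\le1$. For $\lambda>0$, the hinge loss and the instantaneous objective are

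$$l_t(\mathbf w)=\max\bigl(0,\,1-y_t\mathbf w^T\Phi(\mathbf x_t)\bigr),\qquad P_t(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+l_t(\mathbf w).$$

The SVM solution $\mathbf w^*$ minimizes $\frac1N\sum_t P_t$.

BPegasos starts from $\mathbf w_1=\mathbf 0$ and uses the learning rate $\eta_t=1/(\lambda t)$. Its update is

$$\mathbf w_{t+1}=(1-\lambda\eta_t)\mathbf w_t+\eta_t\mathbf g_t-\Delta_t,\qquad 
\mathbf g_t=\begin{cases}y_t\Phi(\mathbf x_t)&\text{if }l_t(\mathbf w_t)>0,\\ \mathbf 0&\text{otherwise.}\end{cases}\tag{3.1}$$

Here $\Delta_t$ is the change in the weight vector caused by budget maintenance, and it is zero in rounds without maintenance. How it is produced plays no role below. The *gradient error* and its average size are

$$E_t=\Delta_t/\eta_t,\qquad \bar E=\frac1N\sum_{t=1}^N\|E_t\|.$$

## 4 Impact of Budget Maintenance on Pegasos

We compare BPegasos with a fixed vector $\mathbf u$ through the gap

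$$G_N(\mathbf u)=\frac1N\sum_{t=1}^N P_t(\mathbf w_t)-\frac1N\sum_{t=1}^N P_t(\mathbf u).$$

**Theorem 1** *Suppose that $\|E_t\|\le1$ in every round of BPegasos. Every vector $\mathbf u$ then satisfies*

$$G_N(\mathbf u)\le\frac{4(\ln N+1)}{\lambda N}+\frac{3\bar E}{\lambda}.\tag{4.1}$$

*In particular, with $U=2/\lambda$ for $\lambda\le4$ and $U=1/\sqrt\lambda$ for $\lambda>4$,*

$$G_N(\mathbf w^*)\le\frac{(\lambda U+2)^2(\ln N+1)}{2\lambda N}+2U\bar E.\tag{4.2}$$

Appendix A contains the whole proof.

**Remarks on Theorem 1**

- Inequality (4.2) is Theorem 1 of Wang et al. (2012). The first term of (4.1) is at most one half of the first term of (4.2), and the second is at most three quarters of the second.
- The regularizer is handled by the inequality $t^2\ge(t-1)(t+1)$. It gives consecutive squared norms the weights $t-1$ and $t+1$. Telescoping needs weights that differ by only one, and the spare unit is exactly the regularization term of $P_t$.
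- The proof depends on the Pegasos learning rate, which makes each iterate a plain average. The lemma of Wang et al. also yields their companion bounds for Norma and the Margin Perceptron, which we do not treat.

The same calculation identifies the best coefficient of the logarithmic term. This refinement is not needed for Theorem 1.

**Theorem 2** *Under the hypothesis of Theorem 1, every vector $\mathbf u$ satisfies*

$$G_N(\mathbf u)\le\frac{\ln N+12}{2\lambda N}+\frac{4\bar E}{\lambda}.\tag{4.3}$$

*Conversely, for every $\lambda>0$ and $N\ge1$ there is an instance with $\bar E=0$ and $G_N(\mathbf w^*)\ge(\ln N)/(2\lambda N)$.*

We prove this in Appendix B. The lower bound uses the familiar device of orthogonal examples (Takimoto and Warmuth, 2000; Abernethy et al., 2008).

## 5 BPegasos for Multi-Class SVM

Wang et al. (2012) extend their theorem to the formulation of Crammer and Singer (2001), assuming $\|\Phi(\mathbf x_t)\|^2\le1/2$. The model $\mathbf W=[\mathbf w^{(1)}\dots\mathbf w^{(c)}]$ has one column per class, inner products are summed over columns, and the loss is

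$$l_t(\mathbf W)=\max\Bigl(0,\;1+\max_{i\ne y_t}\bigl(\mathbf w^{(i)}-\mathbf w^{(y_t)}\bigr)^T\Phi(\mathbf x_t)\Bigr).$$

The update is again (3.1), with $\mathbf g_t=\mathbf 0$ when $l_t(\mathbf W_t)=0$. Otherwise, let $r_t$ attain the inner maximum at $\mathbf W_t$. Then $\mathbf g_t$ has $\Phi(\mathbf x_t)$ in column $y_t$, has $-\Phi(\mathbf x_t)$ in column $r_t$, and is zero elsewhere. In this case $\|\mathbf g_t\|\le1$ and $l_t(\mathbf W)\ge1-\langle\mathbf g_t,\mathbf W\rangle$, with equality at $\mathbf W_t$.

Together with $l_t\ge0$, these are the only facts about the loss that our upper bounds use. Hence (4.1)–(4.3) also hold for multi-class BPegasos.

## 6 Conclusion

We derived the optimization bound for BPegasos from two operations on its update rule. Summing shows that the iterates are averages, and squaring gives an inequality that telescopes. The optimal solution never has to be examined, and the resulting constants are smaller than the original ones.

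## Appendix

### A. Proof of Theorem 1

Put $\mathbf v_t=\lambda\mathbf w_t$, so that $\mathbf v_1=\mathbf 0$. Multiplying (3.1) by $\lambda t$ gives

$$t\,\mathbf v_{t+1}=(t-1)\mathbf v_t+(\mathbf g_t-E_t),\qquad\text{where }\|\mathbf g_t-E_t\|\le2.\tag{A.1}$$

*Summing* (A.1) shows that $\mathbf v_{t+1}$ is the average of $\mathbf g_j-E_j$ over $j\le t$. Hence $\|\mathbf v_t\|\le2$ for all $t$, and $\mathbf v_{N+1}=\bar{\mathbf g}-\bar{\mathbf e}$, where $\bar{\mathbf g}=\frac1N\sum_t\mathbf g_t$ and $\bar{\mathbf e}=\frac1N\sum_tE_t$.

*Squaring* (A.1) gives, for $t\ge2$,

$$(t+1)\|\mathbf v_{t+1}\|^2\le\frac{\|t\,\mathbf v_{t+1}\|^2}{t-1}=(t-1)\|\mathbf v_t\|^2+2(\mathbf g_t-E_t)^T\mathbf v_t+\frac{\|\mathbf g_t-E_t\|^2}{t-1}.$$

The last term is at most $4/(t-1)\le 8/t$, and $-2E_t^T\mathbf v_t\le4\|E_t\|$. Therefore

$$\|\mathbf v_t\|^2-2\mathbf g_t^T\mathbf v_t\le t\|\mathbf v_t\|^2-(t+1)\|\mathbf v_{t+1}\|^2+4\|E_t\|+\frac8t.\tag{A.2}$$

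This also holds for $t=1$, because $\mathbf v_1=\mathbf 0$ and $2\|\mathbf v_2\|^2\le8$.

If $l_t(\mathbf w_t)>0$, then $l_t(\mathbf w_t)=1-\mathbf g_t^T\mathbf w_t$ and $l_t(\mathbf u)\ge1-\mathbf g_t^T\mathbf u$. Otherwise $\mathbf g_t=\mathbf 0$ and $l_t(\mathbf u)\ge0$. In both cases $l_t(\mathbf w_t)-l_t(\mathbf u)\le\mathbf g_t^T(\mathbf u-\mathbf w_t)$, so

$$\begin{aligned}
2\lambda\,G_N(\mathbf u)
&\le\frac1N\sum_{t=1}^N\bigl(\|\mathbf v_t\|^2-2\mathbf g_t^T\mathbf v_t\bigr)+2\bar{\mathbf g}^T(\lambda\mathbf u)-\|\lambda\mathbf u\|^2\\
&\le_1\frac1N\sum_{t=1}^N\frac8t+4\bar E-\|\mathbf v_{N+1}\|^2+\|\bar{\mathbf g}\|^2\\
&\le_2\frac1N\sum_{t=1}^N\frac8t+6\bar E.
\end{aligned}\tag{A.3}$$

Step $\le_1$ uses $\|\bar{\mathbf g}-\lambda\mathbf u\|^2\ge0$ and the sum of (A.2), in which the squared norms on the right telescope to $-(N+1)\|\mathbf v_{N+1}\|^2\le-N\|\mathbf v_{N+1}\|^2$. Step $\le_2$ uses $\|\bar{\mathbf g}\|^2-\|\bar{\mathbf g}-\bar{\mathbf e}\|^2\le2\bar{\mathbf g}^T\bar{\mathbf e}\le2\bar E$, which holds because $\|\bar{\mathbf g}\|\le1$ and $\|\bar{\mathbf e}\|\le\bar E$.

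Since $\sum_{t\le N}1/t\le\ln N+1$, we obtain (4.1). Since $U=\max(2/\lambda,1/\sqrt\lambda)\ge2/\lambda$, (4.2) follows. ■

### B. Proof of Theorem 2

For $t\ge3$, the term $8/t$ in (A.2) may be replaced by the right side of

$$\frac{\|\mathbf g_t-E_t\|^2}{t-1}\le\frac{(1+\|E_t\|)^2}{t-1}\le\frac{1+3\|E_t\|}{t-1}\le\frac1{t-1}+2\|E_t\|.$$

The rounds $t=1,2$ contribute at most $8+4$, and $\sum_{t=3}^N1/(t-1)\le\ln N$. Thus $\sum_t 8/t$ in (A.3) may be replaced by $12+\ln N+2N\bar E$, which gives (4.3).

For the lower bound, take $\Phi(\mathbf x_1),\dots,\Phi(\mathbf x_N)$ orthonormal and a budget of at least $N$, so that every $E_t$ is zero. Each $\mathbf w_t$ lies in the span of the earlier feature vectors. Hence $l_t(\mathbf w_t)=1=l_t(\mathbf 0)$ and $\mathbf g_t=y_t\Phi(\mathbf x_t)$. For $t\ge2$, the vector $\mathbf v_t$ is an average of $t-1$ orthonormal vectors, so $\|\mathbf v_t\|^2=1/(t-1)$. By the optimality of $\mathbf w^*$,

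$$G_N(\mathbf w^*)\ge G_N(\mathbf 0)=\frac1{2\lambda N}\sum_{t=2}^N\frac1{t-1}\ge\frac{\ln N}{2\lambda N}.\qquad\blacksquare$$

## References

J. Abernethy, P. L. Bartlett, A. Rakhlin and A. Tewari, (2008). Optimal strategies and minimax lower bounds for online convex games. *COLT*.

K. Crammer and Y. Singer, (2001). On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*.

E. Hazan, A. Agarwal and S. Kale, (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.

S. M. Kakade and S. Shalev-Shwartz, (2008). Mind the duality gap: logarithmic regret algorithms for online optimization. *NIPS*.

S. Lacoste-Julien, M. Schmidt and F. Bach, (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

A. B. J. Novikoff, (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.

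C. Panagiotakopoulos and P. Tsampouka, (2013). The stochastic gradient descent for the primal L1-SVM optimization revisited. arXiv:1304.6383.

T. Pham, T. Le and H. Dang, (2017). Scalable support vector clustering using budget. arXiv:1709.06444.

S. Qaadan and T. Glasmachers, (2018). Multi-merge budget maintenance for stochastic gradient descent SVM training. arXiv:1806.10179.

S. Shalev-Shwartz, Y. Singer, N. Srebro and A. Cotter, (2011). Pegasos: primal estimated sub-gradient solver for SVM. *Mathematical Programming*.

E. Takimoto and M. Warmuth, (2000). The minimax strategy for Gaussian density estimation. *COLT*.

Z. Wang, K. Crammer and S. Vucetic, (2012). Breaking the curse of kernelization: budgeted stochastic gradient descent for large-scale SVM training. *Journal of Machine Learning Research*.

L. Xiao, (2010). Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*.
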